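\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ew}{\mathbf{E}}
\newcommand{\Var}{\mathsf{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle_i}

\title{On the fluctuations of the consensus value\\ in nonlinear averaging dynamics with three-body interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group interactions break the conservation law behind linear averaging, so the value on which a networked system agrees can depend on its entire trajectory. We study this value for the three-body dynamics of Cruciani, Giacomelli, and Lee, started from independent symmetric states in $[-1,1]$. We assume that the logarithm of the interaction weight has slope less than $1/2$ in absolute value, which for the exponential weight is their full range $|\lambda|<1/2$. On every connected 3-uniform hypergraph with $n$ vertices and a bounded ratio between maximum and minimum degree, we prove that the degree-weighted average after $t\le n$ rounds predicts the consensus value with mean square error $O(t^{-c}/n)$. No density, expansion, or volume growth condition is needed. For fair $\pm1$ states and bounded degrees, we deduce a joint central limit theorem for the initial average and the consensus value, whose possibly degenerate covariance is determined by the local structure. On the one-dimensional torus, with exponential weight and $0<|\lambda|<1/2$, the ratio of these two quantities has a nondegenerate Cauchy limit. Thus the deterministic shift of the dense regime does not extend to general topologies, and the initial minority can win with probability bounded away from zero.
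\end{abstract}

\section{Introduction}

Many social and biological systems are driven by interactions within groups, and hypergraphs are a standard way to record who takes part in them~\cite{battiston}. When the interacting agents eventually agree, the first quantity one would like to predict is the opinion they agree on.

For pairwise linear averaging, introduced by DeGroot~\cite{degroot}, the prediction is immediate. On an undirected network the degree-weighted average $\bar\mu$ of the opinions is conserved, so it equals the consensus value. With independent initial opinions and comparable degrees, this value concentrates~\cite{golub} and has Gaussian fluctuations of order $n^{-1/2}$, however slowly the network mixes. In the asynchronous version the average is still a martingale, a fact used by Elboim, Peres, and Peretz~\cite{epp} to obtain sharp variance bounds.

Neither property survives in the three-body model of Neuh\"auser, Mellor, and Lambiotte~\cite{nml}, where the influence of a pair depends on how much its members disagree. The average drifts in a way that depends on both the states and the hypergraph; see~\cite{snl} for larger groups. The work closest to ours is by Cruciani, Giacomelli, and Lee~\cite{cgl}. They consider the dynamics
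\begin{equation}\label{eq:dyn}
x_i^{(t+1)}=\frac{\sum_{\{j,k\}\in N_i}s\big(\lambda|x_j^{(t)}-x_k^{(t)}|\big)\,\big(x_j^{(t)}+x_k^{(t)}\big)/2}{\sum_{\{j,k\}\in N_i}s\big(\lambda|x_j^{(t)}-x_k^{(t)}|\big)},
\end{equation}
where $N_i$ is the set of pairs forming a hyperedge with $i$. Under density, regularity, and spectral assumptions, they identify the consensus value $x^\infty$ as a deterministic multiple of $\bar\mu$, to leading order. For fair $\pm1$ initial states, the hardest case of their analysis, the formula reads
\begin{equation}\label{eq:mf}
x^\infty=\Big(\frac{2}{1+s(2\lambda)}\pm o(1)\Big)\bar\mu
\end{equation}
with high probability. In their regime the shift is produced in the first round. After simulating fair initial states on a one-dimensional torus, they suggest that the result might hold on general topologies, possibly with higher order corrections~\cite[Section~8]{cgl}.

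This question is about very small quantities. The value $\bar\mu$ has order $n^{-1/2}$, the nonlinearity at a vertex of a sparse hypergraph is initially of order one, and consensus may take a polynomial number of rounds. A law of large numbers for $x^\infty$ does not determine even its sign.

\paragraph{Our contribution}
We describe the consensus value at the scale $n^{-1/2}$. The interaction is required to satisfy Assumption~\ref{ass}, which for $s(x)=e^x$ means $|\lambda|<1/2$. Let $\bar x^{(t)}$ be the degree-weighted average at time $t$. Our main result (Theorem~\ref{thm:main}) is that, for independent symmetric initial states in $[-1,1]$ on any connected 3-uniform hypergraph,
\[
\Ex\big(x^\infty-\bar x^{(t)}\big)^2\le \frac{C\,t^{-c}}{n}\qquad(1\le t\le n).
\]
The constants depend on the hypergraph only through the ratio of its extreme degrees. The corrections to the first round are therefore the increments $\bar x^{(t+1)}-\bar x^{(t)}$, and boundedly many of them give any prescribed accuracy on the scale of $\bar\mu$.

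For bounded degrees and fair $\pm1$ states, we deduce that $(\bar\mu,x^\infty)$ is asymptotically Gaussian, with a covariance that depends only on the local limit of the hypergraphs (Theorem~\ref{thm:clt}). We then settle the example simulated in~\cite{cgl}. On the torus with $s(x)=e^x$ and $0<|\lambda|<1/2$, the ratio $x^\infty/\bar\mu$ converges to a nondegenerate Cauchy law (Theorem~\ref{thm:torus}). Hence \eqref{eq:mf} fails there, and so does every formula with a deterministic factor.

The proof shows that the influence of each vertex on $\bar x^{(t)}$, multiplied by $n$, stabilizes in $L^2$. We write this influence as a weighted sum over paths of the linear random walk. With high probability, the state of a vertex is much smaller than the chance that the walk from it is caught in a small set, up to a negligible error. We cut each path into pieces confined to such sets and estimate each piece by time reversal. An entropy inequality bounds the total cost of the pieces, and this is the step that replaces geometric assumptions. Finally, we sum over visits to the rare places where the states are too large.

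We do not treat biased initial states or optimize the exponent $c$. We prove that the limiting variance of $\sqrt n\,x^\infty$ is positive only for strictly monotone updates. For $s(x)=e^x$, these include all bounded-degree hypergraphs when $|\lambda|\le1/4$, and the torus when $|\lambda|<1/2$.

\subsection{Link to growth models and backward equations}

Chatterjee~\cite{chatterjee} represents the derivatives of monotone lattice growth rules by a backward random walk and uses this to bound variances. Our representation is of the same kind, but its weights can be negative. The estimates of Section~\ref{sec:moments} are discrete counterparts of the reverse H\"older and John--Nirenberg inequalities for BMO martingales~\cite{kazamaki}, which play a similar role for quadratic backward equations~\cite{air}. Separating rare regions from typical ones at each scale is familiar from random walks in random environments~\cite{bk}. We prove the versions that we need, and we use no result of~\cite{cgl}.

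\subsection{Structure of the paper}

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:lin} studies the linear and linearized dynamics. Section~\ref{sec:main} states the theorems and derives the first two from an influence estimate. That estimate is proved in Section~\ref{sec:effect}, using the concentration results of Section~\ref{sec:random}. Section~\ref{sec:torus} treats the torus.

\section{Notation and definitions}\label{sec:not}

\paragraph{Hypergraph and motif graph}
Throughout, $\Gamma=(V,H)$ is a connected simple 3-uniform hypergraph on $n\ge3$ vertices. For $i\ne j$, let $W_{ij}$ count the hyperedges containing both, and set $W_{ii}=0$. Put $D_{ii}=2|N_i|$, $P_{ij}=W_{ij}/D_{ii}$, and $\pi_i=D_{ii}/\sum_jD_{jj}$. Let $d_{\min},d_{\max}$ be the extreme values of $D_{ii}$, and let $\Delta=d_{\max}/d_{\min}$. We write $P^t(i,U)=\sum_{j\in U}P^t_{ij}$. Since $P$ is reversible for $\pi$,
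\begin{equation}\label{eq:col}
\sum_iP^t_{ij}\le\Delta\quad\text{for all }j,t,\qquad\text{and also}\qquad \frac1n\le\varsigma^2:=\sum_i\pi_i^2\le\frac\Delta n .
\end{equation}
The symbol $\av{\cdot}$ denotes the average over the $D_{ii}$ ordered pairs $(j,k)$ with $\{j,k\}\in N_i$. Both $j$ and $k$ then have law $P(i,\cdot)$. Scalar functions act on vectors entrywise. The local variance $\Var_i(x)=(Px^2)_i-(Px)_i^2$ satisfies
\begin{equation}\label{eq:energy}
\sum_iD_{ii}\Var_i(x)\ge\frac12\sum_i\sum_{\{j,k\}\in N_i}(x_j-x_k)^2\ge\frac12\sum_{\mathsf h\in H}\Big(\max_{\mathsf h}x-\min_{\mathsf h}x\Big)^2.
\end{equation}

\paragraph{Dynamics}
Set $\phi(y)=s(\lambda|y|)$ for $|y|\le2$.

\begin{assumption}[Interaction strength]\label{ass}
On $[0,2]$, the function $\phi$ is positive and continuously differentiable, and $|\phi'/\phi|\le\ell$ for some $\ell\in(0,1/2)$.
\end{assumption}

This assumption is in force everywhere below. Any $s$ that is analytic at $0$ with $s(0)=1$ satisfies it for small $|\lambda|$. Let $\psi=\phi'/\phi$, which is an odd function once we set $\psi(0)=0$. For $x\in[-1,1]^V$ define
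\[
m_{jk}=\frac{x_j+x_k}2,\qquad w_{ijk}=\frac{\phi(x_j-x_k)}{\av{\phi(x_j-x_k)}}\in[1/e,e],\qquad F(x)_i=\av{w_{ijk}m_{jk}}=\av{w_{ijk}x_j}.
\]
Then \eqref{eq:dyn} is $x^{(t+1)}=F(x^{(t)})$. The map $F$ is odd, and each step multiplies the state by a stochastic matrix that dominates $P/e$. Some power of $P$ has positive entries, because the motif graph is connected and contains a triangle. The range of the states therefore contracts geometrically, and they converge to a common value $x^\infty$. We write $\xi=x^{(0)}$, $\bar x^{(t)}=\sum_i\pi_ix_i^{(t)}$, and $\bar\mu=\bar x^{(0)}$.

\paragraph{Probability}
We call $\xi$ \emph{balanced} if its entries are independent, lie in $[-1,1]$, and have symmetric laws, which need not be equal. It is a \emph{Rademacher vector} if in addition its entries are $\pm1$. The symbols $\Pr,\Ex$ refer to $\xi$, while $\Ew$ refers to a random walk with $\xi$ held fixed.

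\paragraph{Constants}
Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $\ell$ and on an upper bound for $\Delta$. They may change from line to line.

\section{Linear and linearized interaction}\label{sec:lin}

\subsection{Spreading of the linear dynamics}

The following Nash-type argument gives a bound that is uniform in the degrees.

\begin{lemma}[Heat kernel]\label{lem:heat}
For all $t\ge1$ and $i,j\in V$, it holds that $P^t_{ij}\le Ct^{-1/6}+2\Delta/n$.
\end{lemma}
\begin{proof}
Fix $j$. Let $f_t(i)=P^t_{ij}$, $M_t=\max f_t$, and $I_t=\sum_iD_{ii}f_t(i)^2/d_{\min}$. Then $M_t$ is nonincreasing, $I_0\le\Delta$, and $I_t-I_{t+1}=\sum_iD_{ii}\Var_i(f_t)/d_{\min}$.

Suppose $M_t>2\Delta/n$. By \eqref{eq:col}, the set $U=\{f_t>M_t/2\}$ has size at most $2\Delta/M_t<n$. Along a shortest path from a maximizer to $V\setminus U$, we find a hyperedge on which $f_t$ varies by at least $M_t/(2|U|)$. If $d_{\min}\le2|U|^2$, then \eqref{eq:energy} gives $I_t-I_{t+1}\ge cM_t^6$. Otherwise, at least $d_{\min}/2-|U|^2/2\ge d_{\min}/4$ hyperedges through the maximizer leave $U$, and $I_t-I_{t+1}\ge cM_t^2\ge cM_t^6$. Summing over earlier times gives $ctM_t^6\le\Delta$.
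\end{proof}

\subsection{Derivatives as sums over paths}

For $\{i,j,k\}\in H$ define $b_{ijk}=b_{ijk}(x)$ by
\begin{equation}\label{eq:b}
1+b_{ijk}=w_{ijk}\big(1+2\psi(x_j-x_k)(m_{jk}-F(x)_i)\big).
\end{equation}
Let $x$ move along a Lipschitz curve with velocity $\dot x$. Differentiating and exchanging $j$ with $k$, we find that $F(x)_i$ has derivative $\av{(1+b_{ijk})\dot x_j}$ almost everywhere. The corner of $\phi$ causes no problem, since $\dot x_j=\dot x_k$ almost everywhere on $\{x_j=x_k\}$.

For fixed $i$, put $\hat x=x-(Px)_i\mathbf 1$ and $\beta_{ijk}(x)=|\hat x_j|+|\hat x_k|+(P|\hat x|)_i$. This is a seminorm, with
\begin{equation}\label{eq:beta}
\av{\beta_{ijk}(x)^2}\le9\Var_i(x),\qquad \beta_{ijk}(x)\le|x_j|+|x_k|+4(P|x|)_i .
\end{equation}

\begin{lemma}[One step]\label{lem:one}
It holds that $\av{b_{ijk}}=0$, $|b_{ijk}|\le C\beta_{ijk}(x)$, and $|F(x)_i-(Px)_i|\le C\Var_i(x)$.
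\end{lemma}
\begin{proof}
We have $\av{w_{ijk}}=1$, and the term containing $\psi$ in \eqref{eq:b} is antisymmetric in $j,k$. This gives the first claim. Since $\phi$ is Lipschitz, $|w_{ijk}-1|\le C\beta_{ijk}(x)$. Thus $F(x)_i-(Px)_i=\av{(w_{ijk}-1)\hat x_j}$ is bounded in absolute value both by $C\Var_i(x)$ and by $C(P|\hat x|)_i$. The latter bound gives $|m_{jk}-F(x)_i|\le C\beta_{ijk}(x)$, and the second claim follows.
\end{proof}

The \emph{forward walk}, with expectation $\Ew_{r,j}$, starts from $X_r=j$. Given $X_u$, it picks $(X_{u+1},Z_u)$ uniformly among the ordered neighboring pairs of $X_u$. The \emph{backward walk}, with expectation $\Ew^{r,i}$, starts from $X_r=i$. Given $X_{u+1}$, it picks $(X_u,Z_u)$ uniformly among the ordered neighboring pairs of $X_{u+1}$. Comparing path probabilities, every functional $f$ of the path between times $u\le u'$ satisfies
\begin{equation}\label{eq:rev}
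\pi_j\,\Ew_{u,j}[f;X_{u'}=i]=\pi_i\,\Ew^{u',i}[f;X_u=j].
\end{equation}
Given a trajectory of the dynamics, set
\[
b_r=b_{X_{r+1}X_rZ_r}(x^{(r)}),\qquad \Lambda_{u,u'}=\prod_{u\le r<u'}(1+b_r),\qquad S_{u,u'}=\Big|\sum_{u\le r<u'}b_r\Big|+\sum_{u\le r<u'}b_r^2 .
\]
By the chain rule, along a Lipschitz curve of initial states we have, almost everywhere,
\begin{equation}\label{eq:der}
\dot x^{(t)}_i=\Ew^{t,i}\big[\Lambda_{0,t}\,\dot\xi_{X_0}\big].
\end{equation}
On any time interval,
\begin{equation}\label{eq:LS}
|\Lambda|\le e^S,\qquad|\Lambda-1|\le9(e^S-1).
\end{equation}
The first bound follows from $(1+b)^2\le e^{2b+b^2}$, and it implies the second when $S>1/4$. When $S\le1/4$, every $|b_r|$ is at most $1/2$, so $|\log\Lambda|\le S$.

\subsection{Moment bounds for the backward walk}\label{sec:moments}

The next lemma is where the restriction $\ell<1/2$ enters.

\begin{lemma}[Stability]\label{lem:stab}
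There is $\varepsilon=\varepsilon(\ell)\in(0,1]$ such that $\Ew^{u',i}|\Lambda_{u,u'}|^{1+\varepsilon}\le2$ for every trajectory and all $i$ and $u\le u'$. Consequently, with $\gamma=\varepsilon/(1+\varepsilon)$, for all $x,y\in[-1,1]^V$ and $r\ge0$,
\begin{equation}\label{eq:holder}
|F^r(x)_i-F^r(y)_i|\le4\big((P^r|x-y|)_i\big)^\gamma .
\end{equation}
\end{lemma}
\begin{proof}
Let $h(z)=2-z^2$. For a pair in $N_i$, write $m=m_{jk}$, $d=x_j-x_k$, and $\tau=2\psi(d)(m-F(x)_i)$. Since $h(m\pm d/2)=h(m)-d^2/4\mp md$ and $|m|\le1$,
\begin{align*}
\frac{|1+\tau|h(x_j)+|1-\tau|h(x_k)}2
&\le h(m)-\frac{d^2}4+2(|\tau|-1)_++\min(1,|\tau|)\,|d|\\
&\le h(m)-(1-2\ell)\frac{d^2}4+\frac{\tau^2}{2\ell}.
\end{align*}
The second step uses Young's inequality and $2(|\tau|-1)_++\min(1,|\tau|)^2\le\tau^2$. Now $\tau^2/(2\ell)\le2\ell(m-F(x)_i)^2$ and $\av{wh(m)}=h(F(x)_i)-\av{w(m-F(x)_i)^2}$. Multiplying by $w$ and averaging gives
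\[
\av{|1+b|h(x_j)}\le h(F(x)_i)-(1-2\ell)\av{w(x_j-F(x)_i)^2}\le h(F(x)_i)-\frac{1-2\ell}{e}\Var_i(x).
\]
For real $b$ and $0<\varepsilon\le1$, concavity of $z^\varepsilon$ yields $|1+b|^{1+\varepsilon}\le|1+b|+\varepsilon(b+b^2)$. By Lemma~\ref{lem:one} and \eqref{eq:beta},
\[
\av{(b+b^2)h(x_j)}\le\av{b\,(h(x_j)-h((Px)_i))}+2\av{b^2}\le C\Var_i(x).
\]
For small $\varepsilon$, we conclude that $\av{|1+b|^{1+\varepsilon}h(x_j)}\le h(F(x)_i)$. Iterating and using $1\le h\le2$ proves the first claim. For \eqref{eq:holder}, integrate \eqref{eq:der} along the segment from $y$ to $x$ and apply H\"older's inequality.
\end{proof}

Higher moments are available where the states are small. For $a>0$, we measure the failure of the bound $|x^{(r)}|\le a$ near the path by
\[
\cE_r(a)=f_r(X_r)+f_r(Z_r)+(Pf_r)(X_{r+1}),\qquad f_r=(|x^{(r)}|-a)_+ .
\]

\begin{lemma}[Exponential moments]\label{lem:exp}
There are positive constants $a_0,c_0,C_0$ such that, for every trajectory, all $i$ and $u\le u'$, and all $0<a\le a_0$,
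\[
\Ew^{u',i}\exp\Big(\frac{c_0}a\Big(S_{u,u'}-C_0\sum_{u\le r<u'}\cE_r(a)\Big)\Big)\le6 .
\]
\end{lemma}
\begin{proof}
Consider one backward step from $i$, and drop the time index. Let $y$ and $y'$ be the entrywise projections of $x$ and $F(x)$ onto $[-a,a]$, so that $|x-y|=f$. Put $\Var=\Var_i(y)$.

By Lemma~\ref{lem:one} and \eqref{eq:beta}, $|b|\le C\beta(y)+C\cE$. Truncate $b$ at $\pm C\beta(y)$ and subtract the mean of the result. Since $\av b=0$ and $\av\cE\le3\cE$, we obtain a variable $b'$ with
\[
\av{b'}=0,\qquad|b'|\le Ca,\qquad\av{b'^2}\le C\Var,\qquad \pm b+b^2\le\pm b'+2b'^2+C\cE .
\]
Since $b$ is bounded, $|y'_i-F(y)_i|\le|F(x)_i-F(y)_i|\le C(Pf)_i$. For small $a_0$, Lemma~\ref{lem:one} then gives
\begin{equation}\label{eq:clip}
y_i'^2\le(Py)_i^2+Ca\big(\Var+(Pf)_i\big)\le(Py^2)_i-\Var/2+Ca\cE .
\end{equation}
Let $\Xi=(\pm b'+2b'^2)/a-(y_j^2-(Py^2)_i)/a^2$. Then $|\Xi|\le C$, $\av\Xi\le C\Var/a$, and $\av{\Xi^2}\le C\Var/a^2$. If $a_0$ and $c_0\le1$ are small, it follows that $\log\av{e^{c_0\Xi}}\le c_0\Var/(2a^2)$. Together with \eqref{eq:clip}, this gives, for large $C_0$,
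\[
\Big\langle\exp\Big(\frac{c_0}a(\pm b+b^2-C_0\cE)\Big)\,e^{-c_0y_j^2/a^2}\Big\rangle_i\le e^{-c_0y_i'^2/a^2}.
\]
Iterate this inequality with a fixed sign. Each of the two signs contributes at most $e^{c_0}\le3$.
\end{proof}

\section{Nonlinear three-body interaction}\label{sec:main}

\subsection{Main result}

We call the update \emph{$\iota$-monotone} if $1+b_{ijk}(x)\ge\iota>0$ for all hyperedges and all $x\in[-1,1]^V$. Such an update preserves the entrywise order. In the average defining $F(x)_i$, each pair has weight at least $1/(e|N_i|)$, so $|m_{jk}-F(x)_i|\le2-2/(e|N_i|)$. By \eqref{eq:b}, when $\ell\le1/4$ we may therefore take
\begin{equation}\label{eq:iota}
\iota=\max\Big\{\frac{1-4\ell}{e},\ \frac1{e^2d_{\max}}\Big\}.
\end{equation}

\begin{theorem}[The first rounds determine the consensus value]\label{thm:main}
Let $\Gamma$ be a connected simple 3-uniform hypergraph, let Assumption~\ref{ass} hold, and let $\xi$ be balanced. There are $c,C>0$, depending only on $\ell$ and an upper bound for $\Delta$, such that
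\[
\Ex\big(x^\infty-\bar x^{(t)}\big)^2\le\frac{Ct^{-c}}n\quad\text{for }1\le t\le n,\qquad\text{and}\qquad\Ex(x^\infty)^2\le\frac Cn .
\]
If moreover the update is $\iota$-monotone and $\xi$ is a Rademacher vector, then $\Ex[x^\infty\bar\mu]\ge c'/n$ for $n\ge n_0$, where $c'>0$ and $n_0$ also depend on $\iota$.
\end{theorem}
\begin{proof}
Put $T=n^7$. We treat the times before and after $T$ separately.

\paragraph{Early times}
Define the \emph{influence} of $v$ at time $t$ by
\[
\rho_t(v;\xi)=\Ew_{0,v}\Lambda_{0,t}.
\]
Let $\xi^{v,z}$ be $\xi$ with its $v$-th entry multiplied by $z\in[0,1]$. This vector is again balanced. By \eqref{eq:rev} and \eqref{eq:der},
\begin{equation}\label{eq:infl}
\bar x^{(t)}(\xi)-\bar x^{(t)}(\xi^{v,0})=\pi_v\xi_v\int_0^1\rho_t(v;\xi^{v,z})\,dz .
\end{equation}
Each $\bar x^{(t)}$ is odd in $\xi$, hence centered. The Efron--Stein inequality (Theorem~\ref{thm:conc}) and Proposition~\ref{prop:infl} give
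\[
\Ex(\bar x^{(T)}-\bar x^{(t)})^2\le Ct^{-c}\varsigma^2,\qquad\Ex(\bar x^{(T)})^2\le C\varsigma^2 .
\]
Under the additional hypotheses, multiply \eqref{eq:infl} by $\xi_v$ and take expectations. The last part of Proposition~\ref{prop:infl} gives $\Ex[\bar x^{(T)}\xi_v]\ge c'\pi_v$, and so $\Ex[\bar x^{(T)}\bar\mu]\ge c'\varsigma^2$.

\paragraph{Late times}
We may assume that $n$ is large. By \eqref{eq:small} and a union bound, $\|x^{(n^6)}\|_\infty\le n^{-c}$ outside an event of probability at most $e^{-n^c}$. Suppose this bound holds, and let $v_r=\sum_i\pi_i(x_i^{(r)}-\bar x^{(r)})^2$. For $r\ge n^6$, Lemma~\ref{lem:one} gives
\[
v_{r+1}\le\sum_i\pi_i\big(x_i^{(r+1)}-\bar x^{(r)}\big)^2\le v_r-(1-Cn^{-c})\sum_i\pi_i\Var_i(x^{(r)})\le\Big(1-\frac1{4n^5}\Big)v_r .
\]
The last step uses \eqref{eq:energy}, the bound $\sum_iD_{ii}\le n^3$, and the existence of a hyperedge on which $x^{(r)}$ varies by at least $\sqrt{v_r}/n$. Hence $|x^\infty-\bar x^{(T)}|^2\le\Delta nv_T\le\Delta ne^{-n/4}$. It follows that $\Ex(x^\infty-\bar x^{(T)})^2\le Ce^{-n^c}$, and \eqref{eq:col} completes the proof.
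\end{proof}

\subsection{Limit laws on sparse hypergraphs}

For a Rademacher vector $\xi$, we have $\Ex\bar\mu^2=\varsigma^2$. Define
\[
\kappa_n=\frac{\Ex[x^\infty\bar\mu]}{\varsigma^2},\qquad\tilde\kappa_n=\frac{\big(\Ex(x^\infty-\kappa_n\bar\mu)^2\big)^{1/2}}\varsigma .
\]
As in~\cite{bs}, a sequence of hypergraphs \emph{converges locally} if, for every $r$, the law of the rooted ball of radius $r$ around a uniform vertex converges.

\begin{theorem}[Central limit theorem]\label{thm:clt}
Fix $\phi$ satisfying Assumption~\ref{ass}. Consider connected simple 3-uniform hypergraphs with $n\to\infty$ and uniformly bounded degrees, and let $\xi$ be a Rademacher vector.
\begin{enumerate}
\item The sequence $(\kappa_n,\tilde\kappa_n)$ is bounded. Along any subsequence on which it tends to $(\kappa,\tilde\kappa)$,
\[
\frac{(\bar\mu,x^\infty)}\varsigma\Longrightarrow(G,\ \kappa G+\tilde\kappa G'),\qquad\frac{x^\infty}{\bar\mu}\Longrightarrow\kappa+\tilde\kappa\,\mathcal C,
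\]
where $G,G'$ are independent standard Gaussians and $\mathcal C$ is standard Cauchy.
\item If the hypergraphs converge locally, then $(\kappa_n,\tilde\kappa_n)$ converges, and its limit depends only on $\phi$ and the local limit.
\item If the updates are $\iota$-monotone for a fixed $\iota$, in particular if $\ell\le1/4$, then $\liminf\kappa_n>0$ and
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\Pr\big(\operatorname{sign}\bar x^{(t)}\ne\operatorname{sign}x^\infty\big)=0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Boundedness follows from Theorem~\ref{thm:main}. Fix $t$. A fixed linear combination of $\bar\mu/\varsigma$ and $\bar x^{(t)}/\varsigma$ is a sum of $n$ centered terms of size $O(n^{-1/2})$, each depending on $\xi$ in a ball of radius $t$. Only $O(n)$ of their $k$-tuples have a nonzero joint cumulant, so the $k$-th cumulant of the sum is $O(n^{1-k/2})$. By the method of moments, its characteristic function differs by $o(1)$ from that of a centered Gaussian with the same variance. Replacing $\bar x^{(t)}$ by $x^\infty$ changes the variable by $O(t^{-c})$ in $L^2$. Letting $t\to\infty$ proves the joint limit. The limit of the ratio follows, since $G\ne0$ almost surely.

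For fixed $t$, the covariances of $\bar\mu/\varsigma$ and $\bar x^{(t)}/\varsigma$ are
\[
\frac{n^{-1}\sum_iD_{ii}\sum_jD_{jj}\,\Ex[x_i^{(u)}x_j^{(u')}]}{n^{-1}\sum_iD_{ii}^2},\qquad u,u'\in\{0,t\}.
\]
Numerator and denominator are averages over $i$ of functions of a ball of bounded radius around $i$. They converge under local convergence, and the same $L^2$ approximation proves the second claim.

In the third claim, $\liminf\kappa_n>0$ by Theorem~\ref{thm:main} and \eqref{eq:iota}. If the signs differ, then for every $a>0$ either $|x^\infty|\le a\varsigma$ or $|x^\infty-\bar x^{(t)}|>a\varsigma$. As $n\to\infty$, these events have total probability $O(a+t^{-c}/a^2)$. Let $t\to\infty$ and then $a\to0$.
\end{proof}

The \emph{torus} has vertex set $\mathbb Z/n\mathbb Z$ and hyperedges $\{i,i+1,i+2\}$.

\begin{theorem}[The shift on the torus is random]\label{thm:torus}
Consider the torus with $s(x)=e^x$, $0<|\lambda|<1/2$, and a Rademacher initial state. Then $(\kappa_n,\tilde\kappa_n)\to(\kappa,\tilde\kappa)$ with $\kappa>0$ and $\tilde\kappa>0$. In particular, no deterministic sequence $a_n$ satisfies $x^\infty/\bar\mu-a_n\to0$ in probability, and
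\[
\Pr(x^\infty\bar\mu<0)\longrightarrow\frac1\pi\arctan\frac{\tilde\kappa}\kappa\in\Big(0,\frac12\Big).
\]
\end{theorem}

The proof is in Section~\ref{sec:torus}.

\section{On the nonlinear effect of the later rounds}\label{sec:effect}

This section proves the estimate used for Theorem~\ref{thm:main}.

\begin{proposition}[Stabilization of influences]\label{prop:infl}
Let $\xi$ be balanced. For all $v\in V$ and $1\le t\le t'\le n^7$,
\[
\Ex\big(\rho_{t'}(v;\xi)-\rho_t(v;\xi)\big)^2\le Ct^{-c},\qquad\Ex\rho_t(v;\xi)^2\le C .
\]
If the update is $\iota$-monotone, then $\Ex\rho_t(v;\xi)\ge\iota^C/2$.
\end{proposition}

We work on one time scale at a time. Fix an integer $t$ with $t_0\le t\le n^7$. Here $t_0$ is a large constant, chosen last, and inequalities between functions of $t$ are understood for $t\ge t_0$. With $\gamma$ as in Lemma~\ref{lem:stab}, set
\[
q=\log^3t,\qquad K=t^q,\qquad\eta_0=t^{-\gamma/30},\qquad\eta=15\eta_0,\qquad B=12/\gamma^2,\qquad A=3B .
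\]
Thus $K$ exceeds every fixed power of $t$, whereas $\log K=\log^4t$. Define the deterministic quantities
\[
\Theta_r(i)=\frac1K+\max_{|U|\le K^A}P^r(i,U),\qquad\theta(i)=\min_{0\le r\le t/2}\Theta_r(i).
\]
They measure how likely the walk from $i$ is to be found in a small set. We will see that $\eta\theta$ typically bounds the states. The excess over this bound is
\[
\chi(i)=\max_{t\le u\le2t}\big(|x_i^{(u)}|-\eta\theta(i)\big)_+ .
\]
A vertex $i$ is \emph{bad} if $\chi(i)+(P\chi)(i)>1/K$, and \emph{good} otherwise.

\subsection{On paths through good vertices}

\begin{proposition}[Good paths]\label{prop:good}
For every $\xi\in[-1,1]^V$, every $j\in V$, and $t\le u\le u'\le5t/4$,
\[
\Ew_{u,j}\big[|\Lambda_{u,u'}-1|^{2q};\ X_u,\dots,X_{u'}\text{ are good}\big]^{1/(2q)}\le t^{-c}.
\]
\end{proposition}

We will use the following form of Khas'minskii's lemma. Suppose that finitely many variables $G_l\ge0$ are $\mathcal G_{l+1}$-measurable for a filtration $(\mathcal G_l)$. Then
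\begin{equation}\label{eq:khas}
\Ew\Big[\sum_{l'\ge l}G_{l'}\Bigm|\mathcal G_l\Big]\le\frac12\ \text{ for all }l\qquad\Longrightarrow\qquad\Ew\prod_l(1+G_l)\le2 .
\end{equation}
To see this, expand the product and condition successively. The terms of degree $m$ have total expectation at most $2^{-m}$.

\begin{proof}[Proof of Proposition~\ref{prop:good}]
Let $\cF_r$ be generated by the walk up to its arrival at $X_r$, and put $T=\lfloor3t/2\rfloor$. The probability vectors $M_r=P^{T-r}(X_r,\cdot)$, for $u\le r\le T$, form a martingale. Let $\alpha_r=\Theta_{T-r}(X_r)$, so that $\theta(X_r)\le\alpha_r\le2$.

\paragraph{An entropy inequality}
For $r\le r'$ define
\[
\cD_{r,r'}=\max_{|U|\le K^A}\frac{(M_{r'}(U)-M_r(U))^2}{M_r(U)+M_{r'}(U)+1/K}.
\]
Let $z_0=K^{-A-1}$, $f(z)=(z+z_0)\log(1+z/z_0)$, and $\Psi(M)=\sum_vf(M(v))$. On probability vectors, $0\le\Psi\le C\log K$. Since $f''(z)=1/(z+z_0)$,
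\[
f(z')-f(z)-f'(z)(z'-z)\ge\frac{(z'-z)^2}{2(z+z'+z_0)}.
\]
Summing over $v$ and applying Cauchy--Schwarz on $U$ gives
\[
\Psi(M_{r'})-\Psi(M_r)-\nabla\Psi(M_r)\cdot(M_{r'}-M_r)\ge\cD_{r,r'}/2 .
\]
By optional stopping, any stopping times $u\le\tau_0\le\tau_1\le\dots\le T$ therefore satisfy
\begin{equation}\label{eq:ent}
\Ew\Big[\sum_l\cD_{\tau_l,\tau_{l+1}}\Bigm|\cF_{\tau_0}\Big]\le C\log K .
\end{equation}
Testing $\cD_{r,r'}$ with a set that attains the maximum in $\alpha_{r'}$, we also see that
\begin{equation}\label{eq:up}
\alpha_{r'}\ge2\alpha_r\quad\Longrightarrow\quad\cD_{r,r'}\ge\alpha_{r'}/6 .
\end{equation}

\paragraph{Cutting the path}
Let $\sigma_0=u$. Given $\sigma_l<u'$, choose by a fixed rule a set $U_l$ that attains the maximum in $\alpha_{\sigma_l}$. Let $\sigma_{l+1}$ be the first $r>\sigma_l$ such that
\[
\alpha_r>2\alpha_{\sigma_l},\qquad\text{or}\qquad M_r(U_l)<\alpha_{\sigma_l}/2,\qquad\text{or}\qquad r=u'.
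\]
Let $l^*$ be the index with $\sigma_{l^*}=u'$. If the second condition occurs and $\alpha_{\sigma_l}\ge4/K$, then the mass of $U_l$ has dropped by at least $\alpha_{\sigma_l}/4$. Together with \eqref{eq:up}, this shows that $\alpha_{\sigma_l}\le24\cD_{\sigma_l,\sigma_{l+1}}+4/K$ for $l<l^*-1$. Since $l^*\le t$, inequality \eqref{eq:ent} yields
\begin{equation}\label{eq:sumalpha}
\Ew\Big[\sum_{l\le l'<l^*}\alpha_{\sigma_{l'}}\Bigm|\cF_{\sigma_l}\Big]\le C\log K .
\end{equation}
To account for neighbors of the path at which $\theta$ is large, put
\[
\zeta_r=(\theta(Z_r)-2\alpha_r)_++\sum_kP_{X_{r+1}k}\,(\theta(k)-2\alpha_{r+1})_+\le4 .
\]
Given $\cF_r$, the vertices $Z_r$ and $X_{r+1}$ have the same law. Hence \eqref{eq:up} gives $\Ew[\zeta_r|\cF_r]\le6\,\Ew[\cD_{r,r+1}+\cD_{r+1,r+2}|\cF_r]$, and
\begin{equation}\label{eq:sumzeta}
\Ew\Big[\sum_{r\le r'<u'}\zeta_{r'}\Bigm|\cF_r\Big]\le C\log K .
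\end{equation}

\paragraph{The cost of one piece}
For $l<l^*$, let $a_l=4\eta\alpha_{\sigma_l}\le a_0$ and
\[
Y_l=\Big(S_{\sigma_l,\sigma_{l+1}-1}-C_0\sum_{\sigma_l\le r<\sigma_{l+1}-1}\cE_r(a_l)\Big)_+ .
\]
Condition on $\cF_{\sigma_l}$. On the event $\sigma_{l+1}-1=r$, either $r=\sigma_l$ or $P^{T-r}(X_r,U_l)\ge1/(2K)$. By \eqref{eq:col}, this leaves at most $2\Delta tK^{A+1}$ possible pairs $(r,X_r)$. For each pair, reverse the path by \eqref{eq:rev} and apply Lemma~\ref{lem:exp}. Summing over the pairs,
\[
\Ew\big[e^{c_0Y_l/a_l}\bigm|\cF_{\sigma_l}\big]\le1+12\Delta^2tK^{A+1}\le K^{A+2}.
\]
Set $\delta=\eta\log^3K$. Jensen's inequality with exponent $a_l/(c_0\delta)\le1$ gives
\begin{equation}\label{eq:Y}
\Ew\big[e^{Y_l/\delta}-1\bigm|\cF_{\sigma_l}\big]\le\frac{C\alpha_{\sigma_l}}{\log^2K}.
\end{equation}

\paragraph{Adding the pieces}
Let $\omega_r=\chi(X_r)+\chi(Z_r)+(P\chi)(X_{r+1})$, and recall that $|x^{(r)}|\le\eta\theta+\chi$. For $\sigma_l\le r<\sigma_{l+1}-1$, both $\alpha_r$ and $\alpha_{r+1}$ are at most $2\alpha_{\sigma_l}$, so $\cE_r(a_l)\le\eta\zeta_r+\omega_r$. For the remaining step $r=\sigma_{l+1}-1$, Lemma~\ref{lem:one} and \eqref{eq:beta} give
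\[
|b_r|+b_r^2\le C\eta(\alpha_{\sigma_l}+\alpha_{\sigma_{l+1}}+\zeta_r)+C\omega_r .
\]
On a path of good vertices, $\omega_r\le\omega'_r:=2/K+\chi(Z_r)\mathbf 1\{X_r\text{ is good}\}$. On such a path we therefore have $S_{u,u'}\le S'+S''$, where
\[
S'=\sum_{l<l^*}Y_l+C\eta\Big(1+\sum_{l<l^*}\alpha_{\sigma_l}+\sum_{u\le r<u'}\zeta_r\Big),\qquad S''=C\sum_{u\le r<u'}\omega'_r .
\]
By \eqref{eq:sumalpha}--\eqref{eq:Y}, we can apply \eqref{eq:khas} to each of the three sequences $e^{Y_l/\delta}-1$, $e^{\eta\alpha_{\sigma_l}/\delta}-1$, and $e^{\eta\zeta_r/\delta}-1$. H\"older's inequality then gives $\Ew e^{cS'/\delta}\le C$. Consequently,
\[
\|e^{S'}-1\|_{4q}\le\|S'\|_{8q}\,\|e^{S'}\|_{8q}\le Cq\delta\le t^{-c}.
\]
Next, $\omega_r'\le2$ and $\Ew[\omega'_r|\cF_r]\le3/K$, so $\Ew e^{4qS''}\le(1+e^{Cq}/K)^t\le1+K^{-1/2}$. Since $(z-1)^{4q}\le z^{4q}-1$ for $z\ge1$, we get $\|e^{S''}-1\|_{4q}\le t^{-1/8}$. The claim follows from \eqref{eq:LS} and Cauchy--Schwarz.
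\end{proof}

\subsection{On paths through bad vertices}

We now use Proposition~\ref{prop:bad}, which is proved in the next section independently of the present one. It provides a deterministic relation $\sim$ under which pairwise unrelated vertices are very unlikely to be all bad.

\begin{proposition}[One time block]\label{prop:block}
Let $\xi$ be balanced, let $t\le t'\le5t/4$, and put $R(j,i)=\Ew_{t,j}[\Lambda_{t,t'};X_{t'}=i]$. There are a deterministic stochastic matrix $\bar R$ and random numbers $L(j,i)$ such that $R(j,i)=\bar R(j,i)L(j,i)$ and, for every $j$,
\[
\Big(\sum_i\bar R(j,i)\,\Ex|L(j,i)-1|^q\Big)^{1/q}\le t^{-c}.
\]
\end{proposition}
\begin{proof}
Fix $j$ and mark each path as follows. Let $u_1$ be its first time at a bad vertex, and let $u_1'\in[u_1,t']$ be its last time at a vertex related to $X_{u_1}$. Let $u_2$ be its first time after $u_1'$ at a bad vertex, and continue in this way. The vertices $X_{u_1},X_{u_2},\dots$ are bad and pairwise unrelated. Write $R=\sum_mR_m$, where $R_m$ is the contribution of the paths with exactly $m$ marked intervals, for $0\le m\le t'-t+1$. All norms below are taken over both $\xi$ and the indicated walk.

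For $m=0$, take $\bar R_0=P^{t'-t}$ and $L_0=R_0/\bar R_0$, entrywise. Averaged over $\xi$, the walk meets a bad vertex with probability at most $t\exp(-t^{1/20})$. Proposition~\ref{prop:good} and conditional Jensen give $\|L_0-1\|_q\le t^{-c}$.

For $m\ge1$, define an auxiliary walk from $j$, independent of $\xi$. It chooses times
\[
t\le u_1\le u_1'<\dots<u_m\le u_m'\le t'
\]
uniformly among the at most $t^{2m}$ possibilities. Across each interval $[u_l,u_l']$, even one of length zero, it jumps to a uniform vertex related to its current position. On the $m+1$ remaining pieces it moves as the forward walk. Let $\bar R_m(j,\cdot)$ be the law of its endpoint.

Let $\Pi$ be the product of $|\Lambda|$ over these $m+1$ pieces, multiplied by the indicator that all their interior vertices are good. The first and last steps of each piece have bounded weight. Proposition~\ref{prop:good} and the Markov property thus give $\|\Pi\|_{2q}\le C^{m+1}$. Let $\mathcal B$ be the event that the $m$ vertices from which the jumps start are bad and pairwise unrelated. By Proposition~\ref{prop:bad}, it has probability at most $\exp(-mt^{1/20})$.

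By \eqref{eq:rev} and Lemma~\ref{lem:stab}, the total absolute contribution of the original paths across $[u_l,u_l']$ with given endpoints is at most $2\Delta$. Each vertex has at most $K^A$ relatives. Therefore
\[
|R_m(j,i)|\le(2\Delta K^At^2)^m\,\Ew\big[\Pi\,\mathbf 1_{\mathcal B};\ \text{the auxiliary walk ends at }i\big].
\]
By conditional Jensen and Cauchy--Schwarz, the density $L_m=R_m/\bar R_m$ satisfies
\[
\|L_m\|_q\le(CK^At^2)^m\exp\Big(-\frac{mt^{1/20}}{2q}\Big)\le K^{-m}.
\]

Finally, let $p_m=K^{-m}$ for $m\ge1$, let $p_0=1-\sum_{m\ge1}p_m\ge1-2/K$, and set $\bar R=\sum_mp_m\bar R_m$. Then $L=R/\bar R$ is a convex combination of the numbers $L_m/p_m$, with weights $p_m\bar R_m/\bar R$. Hence
\[
\|L-1\|_q^q\le\sum_mp_m\|L_m/p_m-1\|_q^q\le t^{-cq}+2^{q+1}/K .
\]
Since $K=t^q$, this proves the claim with a smaller $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:infl}]
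Let $t_{k+1}=\lfloor5t_k/4\rfloor$ and $q_k=\log^3t_k$. With $c$ as in Proposition~\ref{prop:block}, choose $t_0$ so large that $\sum_k1/q_k\le1/2$ and $\prod_k(1+t_k^{-c})\le3/2$.

Let $t_k\le u\le\min(t_{k+1},n^7)$. Apply Proposition~\ref{prop:block} to the blocks $[t_0,t_1],\dots,[t_k,u]$. On $[0,t_0]$, use the matrix $P^{t_0}$, for which the density $L^{(-1)}$ is bounded by $C^{t_0}$. Run a Markov chain from $v$ with these deterministic matrices, and evaluate the densities on its successive steps. The Markov property gives
\[
\rho_u(v;\xi)=\Ew\big[L^{(-1)}L^{(0)}\cdots L^{(k)}\big].
\]
The chain is independent of $\xi$, so $\|L^{(l)}-1\|_{q_l}\le t_l^{-c}$ for $0\le l\le k$. H\"older's inequality, which needs no independence between blocks, yields
\[
\|\rho_u-\rho_{t_k}\|_2\le\big\|L^{(-1)}\cdots L^{(k-1)}(L^{(k)}-1)\big\|_2\le\tfrac32C^{t_0}t_k^{-c}.
\]
Summing over blocks, and using $|\rho_u|\le C^{t_0}$ for $u\le t_0$, proves both upper bounds.

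If the update is $\iota$-monotone, all densities are nonnegative and $L^{(-1)}\ge\iota^{t_0}$. Expanding the product and using H\"older's inequality gives $\|L^{(0)}\cdots L^{(k)}-1\|_1\le1/2$. Hence $\Ex\rho_u\ge\iota^{t_0}/2$. For $u\le t_0$ this bound is immediate.
\end{proof}

\section{On the randomness of the initial state}\label{sec:random}

We keep the notation of Section~\ref{sec:effect}. In particular, $\xi$ is balanced and $t_0\le t\le n^7$.

\subsection{Standard inequalities}

\begin{theorem}[Efron--Stein and bounded differences {\cite[Theorems 3.1 and 6.2]{blm}}]\label{thm:conc}
Let $g$ be a bounded measurable function of independent variables $(\xi_v)$. If each $g_v$ is a bounded function of the variables other than $\xi_v$, then $\Ex(g-\Ex g)^2\le\sum_v\Ex(g-g_v)^2$. If changing $\xi_v$ changes $g$ by at most $p_v$, then $\Pr(g-\Ex g\ge z)\le\exp(-2z^2/\sum_vp_v^2)$ for $z>0$.
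\end{theorem}

\begin{lemma}[H\"older functions]\label{lem:med}
Let $0\le p_v\le p$ and $\sum_vp_v\le1$, and put $d(\xi,\xi')=\sum_vp_v\mathbf 1\{\xi_v\ne\xi'_v\}$. If $|g(\xi)-g(\xi')|\le J\,d(\xi,\xi')^\nu$ with $\nu>0$, then every median $\mathsf m$ of $g$ satisfies
\[
\Pr\big(|g-\mathsf m|>Jp^{\nu/4}\big)\le4\exp(-p^{-1/2}).
\]
\end{lemma}
\begin{proof}
For a set $\mathcal A$ of initial states, apply Theorem~\ref{thm:conc} to both tails of $d(\xi,\mathcal A)$. This gives $\Pr(\mathcal A)\,\Pr(d(\xi,\mathcal A)\ge z)\le e^{-z^2/p}$. Take $z=p^{1/4}$, first with $\mathcal A=\{g\le\mathsf m\}$ and then with $\mathcal A=\{g\ge\mathsf m\}$.
\end{proof}

\subsection{Concentration of the states}

An odd function of a balanced vector has median zero. For $u\ge t/2$, Lemma~\ref{lem:heat} gives $P^u_{iv}\le Ct^{-1/7}$. Hence \eqref{eq:holder} and Lemma~\ref{lem:med} imply
\begin{equation}\label{eq:small}
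\Pr\big(|x_i^{(u)}|>\eta_0\big)\le4\exp(-ct^{1/14})\qquad(u\ge t/2).
\end{equation}
We need to improve this by the factor $\theta(i)$. The exponent of $\theta(i)$ matters, because \eqref{eq:sumalpha} controls only first powers.

\begin{lemma}[Envelope]\label{lem:env}
For $i\in V$ and $t\le u\le2t$, it holds that $\Pr(|x_i^{(u)}|>\eta\theta(i))\le\exp(-t^{1/15})$.
\end{lemma}
\begin{proof}
Fix $0\le r\le t/2$. Let $y(\xi)$ be the entrywise projection of $F^{u-r}(\xi)$ onto $[-\eta_0,\eta_0]$, and let $g(\xi)=F^r(y(\xi))_i$. By \eqref{eq:holder}, \eqref{eq:small}, and Markov's inequality,
\[
\Pr\big(|x_i^{(u)}-g(\xi)|>K^{-2}\big)\le CK^{2/\gamma}\exp(-ct^{1/14}).
\]
The function $g$ is odd. Two applications of \eqref{eq:holder}, with Jensen's inequality, give
\[
|g(\xi)-g(\xi')|\le C\Big(\sum_vP^u_{iv}\mathbf 1\{\xi_v\ne\xi_v'\}\Big)^{\gamma^2}.
\]
Let $U_0=\{v:P^u_{iv}>K^{-B}\}$, and let $\xi^0$ be $\xi$ with its entries in $U_0$ replaced by zero. By Lemma~\ref{lem:med}, $|g(\xi^0)|\le CK^{-3}\le K^{-2}$ except with probability at most $e^{-K}$.

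It remains to compare $g(\xi)$ with $g(\xi^0)$. By \eqref{eq:col}, the set $U=\{j:P^{u-r}(j,U_0)>K^{-B}\}$ has size at most $\Delta K^{2B}\le K^A$. By \eqref{eq:holder}, $|y(\xi)-y(\xi^0)|\le K^{-2}$ outside $U$. Every trajectory started on the segment between $y(\xi^0)$ and $y(\xi)$ stays in $[-\eta_0,\eta_0]^V$. For such a trajectory, Lemma~\ref{lem:exp} and \eqref{eq:LS} give $\Ew^{r,i}|\Lambda_{0,r}|^{c_0/\eta_0}\le6$. By H\"older's inequality and $\Theta_r\ge1/K$,
\[
\Ew^{r,i}\big[|\Lambda_{0,r}|;X_0\in U\big]\le6\,\Theta_r(i)^{1-\eta_0/c_0}\le6K^{\eta_0/c_0}\Theta_r(i)\le7\Theta_r(i).
\]
Integrating \eqref{eq:der} along the segment, we obtain $|g(\xi)-g(\xi^0)|\le14\eta_0\Theta_r(i)+2K^{-2}$. Outside the two exceptional events, it follows that $|x_i^{(u)}|\le\eta\Theta_r(i)$. A union bound over $r$ finishes the proof.
\end{proof}

\subsection{Joint probability of bad vertices}

\begin{proposition}[Bad vertices]\label{prop:bad}
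There is a deterministic, reflexive, symmetric relation $\sim$ on $V$ under which each vertex has at most $K^A$ relatives, with the following property. If $1\le m\le t$ and $i_1,\dots,i_m$ are pairwise unrelated, then
\[
\Pr(i_1,\dots,i_m\text{ are all bad})\le\exp(-mt^{1/20}).
\]
\end{proposition}
\begin{proof}
Let $g_i=\chi(i)+(P\chi)(i)$. Lemma~\ref{lem:env} gives $\Ex g_i\le2(t+1)\exp(-t^{1/15})$. Let $Q$ be the average of the matrices $P^t,\dots,P^{2t+1}$. By \eqref{eq:holder} and Jensen's inequality,
\[
|g_i(\xi)-g_i(\xi')|\le Ct\Big(\sum_vQ_{iv}\mathbf 1\{\xi_v\ne\xi'_v\}\Big)^\gamma .
\]
Put $U(i)=\{v:Q_{iv}>K^{-B}\}$, and declare $i\sim j$ if $i=j$ or $U(i)\cap U(j)\ne\emptyset$. By \eqref{eq:col}, each vertex has at most $1+\Delta K^{2B}\le K^A$ relatives.

Let $\hat g_i$ be the smallest conditional median of $g_i$ given $(\xi_v)_{v\in U(i)}$. Lemma~\ref{lem:med}, applied conditionally, gives $\Pr(|g_i-\hat g_i|>K^{-2})\le e^{-K}$. By Markov's inequality,
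\[
\Pr\big(\hat g_i>1/(2K)\big)\le4K\,\Ex g_i+e^{-K}\le\exp(-2t^{1/20}).
\]
The variables $\hat g_{i_1},\dots,\hat g_{i_m}$ depend on disjoint sets of entries, so they are independent. The required probability is thus at most $\exp(-2mt^{1/20})+me^{-K}\le\exp(-mt^{1/20})$.
\end{proof}

\section{On a hypergraph with a random shift}\label{sec:torus}

Here $\phi(y)=e^{\lambda|y|}$ and $\ell=|\lambda|\in(0,1/2)$. We also let $F$ act on sequences indexed by $\mathbb Z$. Note that $F^r(x)_i$ depends only on the entries of $x$ in $[i-2r,i+2r]$.

\begin{lemma}[Monotonicity]\label{lem:mono}
On the torus with $n\ge5$, and on $\mathbb Z$, the update is $\iota$-monotone with $\iota=(1-2\ell)/e$.
\end{lemma}
\begin{proof}
Number the pairs $\{i-2,i-1\}$, $\{i-1,i+1\}$, $\{i+1,i+2\}$ by $l=1,2,3$. Let $m_l$ be their midpoints, $d_l$ their absolute differences, and $\phi_l=\phi(d_l)$. Consecutive pairs share a vertex, so $|m_2-m_1|\le1$ and $|m_2-m_3|\le1$. Hence $|m_2-F(x)_i|\le1$. Since $|m_l|\le1-d_l/2$,
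\[
|m_3-m_1|\le2-\frac{d_1+d_3}2\le1+e^{-(d_1+d_3)/2}\le1+\frac{\phi_3}{\phi_1}.
\]
Therefore $|m_3-F(x)_i|\le(\phi_1|m_3-m_1|+\phi_2)/(\phi_1+\phi_2+\phi_3)\le1$, and the same holds for $m_1$. Now apply \eqref{eq:b}.
\end{proof}

\begin{lemma}[Equal averages, different limits]\label{lem:pat}
The periodic sequences with periods $(1,1,-1)$ and $(1,1,1,1,-1,-1)$ both have average $1/3$, but converge under $F$ to different constants.
\end{lemma}
\begin{proof}
Both evolve as states of the torus with six vertices, so both converge to constants. On 3-periodic sequences, $F(x)_i=(x_{i+1}+x_{i+2})/2$. The first limit is therefore $1/3$.

The second sequence keeps the form $(y,p,p,y,z,z)$. With $\alpha=\phi(p-y)$ and $\alpha'=\phi(z-y)$, the update is
\[
y'=\frac{p+z}2,\qquad p'=\frac y2+\frac{2\alpha p+\alpha'z}{2(2\alpha+\alpha')},\qquad z'=\frac y2+\frac{\alpha p+2\alpha'z}{2(\alpha+2\alpha')}.
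\]
Put $\nu=\log(\alpha/\alpha')\in[-2\ell,2\ell]$ and $g(\nu)=4\sinh\nu/(5+4\cosh\nu)$. The function $g$ is odd and strictly increasing. We find
\[
p'+y'+z'=p+y+z+\frac{p-z}2\,g(\nu),\qquad|p'-z'|=\frac{3|p-z|}{2(5+4\cosh\nu)}\le\frac{|p-z|}6 .
\]
Initially $p=y=1$ and $z=-1$, so the first step changes $p+y+z$ by $g(-2\lambda)\ne0$. All later steps together change it by at most $g(2\ell)\sum_{k\ge1}6^{-k}=g(2\ell)/5$. The second limit is therefore not $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
The tori converge locally. By Theorem~\ref{thm:clt} and Lemma~\ref{lem:mono}, the limit $(\kappa,\tilde\kappa)$ exists and $\kappa>0$. To prove $\tilde\kappa>0$, we construct a local change of $\xi$ that lowers $\bar\mu$ and never lowers $x^\infty$.

Call the sequences of Lemma~\ref{lem:pat} $y^+$ and $y^-$, with $y^+$ having the larger limit. Apply \eqref{eq:holder} and Lemma~\ref{lem:heat} on arbitrarily long tori. This shows that changing one entry of a sequence changes its image under $F^r$ by at most $Cr^{-\gamma/6}$. We can therefore fix $r$ such that
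\begin{equation}\label{eq:order}
F^r(y)\ge F^r(y^-)\quad\text{whenever }y\in\{-1,1\}^{\mathbb Z}\text{ differs from }y^+\text{ in at most one entry}.
\end{equation}

Let $I$ be an interval made of a long core, whose length is a fixed multiple of six, and a buffer of $4r$ sites on each side. Define two words on $I$.
\begin{itemize}
\item The word $\omega^-$ equals $-1$ on the buffers and $y^-$ on the core.
\item The word $\omega^+$ equals $+1$ on the buffers and $y^+$ on the core, except that $8r+1$ positive entries of the core, at mutual distances greater than $4r$, are changed to $-1$.
\end{itemize}
Then $\sum_I(\omega^+-\omega^-)=16r-2(8r+1)=-2$.

Let $\xi^\pm$ equal $\omega^\pm$ on $I$ and agree elsewhere. We claim that $F^r(\xi^+)_i\ge F^r(\xi^-)_i$ for all $i$. If $[i-2r,i+2r]$ misses the core, then $\xi^+\ge\xi^-$ on it, and monotonicity applies. Otherwise this interval lies in $I$ and contains at most one changed entry. On it we have $\xi^+\ge y$ and $\xi^-\le y^-$, for some $y$ as in \eqref{eq:order}. This proves the claim, and monotonicity gives $x^\infty(\xi^+)\ge x^\infty(\xi^-)$.

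The centered function $f=x^\infty-\kappa_n\bar\mu$ thus satisfies $f(\xi^+)-f(\xi^-)\ge2\kappa_n/n$, which is positive for large $n$. Averaging over the entries outside $I$ gives
\[
\Ex\big(\Ex[f\mid\xi_I]\big)^2\ge2^{-|I|}\kappa_n^2/n^2 .
\]
The torus contains $\lfloor n/|I|\rfloor$ disjoint translates of $I$. Centered functions of disjoint sets of entries are orthogonal, so Bessel's inequality yields
\[
\tilde\kappa^2=\lim_{n\to\infty}n\,\Ex f^2\ge\frac{2^{-|I|}}{|I|}\,\kappa^2>0 .
\]
The remaining assertions follow from the Cauchy limit in Theorem~\ref{thm:clt}.
\end{proof}

\end{document}
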